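# The Hidden Pessimism of TD-Consistent Posteriors in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior Sampling-based Policy Optimization (PSPO) weights dynamics models by their squared Bellman residuals and was proposed as a pessimism-free method for offline reinforcement learning (RL). Its theory proves convergence under weak reweighting, but gives no guarantee for the resulting policy in the true environment. We show that PSPO contains an adversary. Its critic uses a soft backup, its model score uses an ordinary backup, and their difference pushes the posterior toward low-value models. For log-concave priors, every self-consistent posterior mean approximately solves an adversarial model-learning problem, at every temperature. For product priors without gaps, strong reweighting yields either a near-copy of the reference policy or the worst-case value. With a reward-independent ensemble, PSPO therefore attains the minimax rate of offline RL up to logarithms, from any initialization, whenever the reference policy is detectably suboptimal. If the two backups are made to agree, the error with $N$ samples can be of order $1/\log N$ for every choice of the two temperatures.

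## 1 Introduction

An offline RL agent must choose among actions whose consequences its data describe unevenly. The standard remedy is pessimism, which deliberately undervalues poorly observed actions. Pessimism is statistically optimal under partial coverage [2, 3], but concern about excessive caution has prompted Bayesian alternatives [1, 11].

PSPO, introduced by Lin et al. [1], is one such alternative. It prefers models whose Bellman targets are close to the current critic, and it penalizes errors of both signs equally. Lin et al. prove that the posterior, critic and policy converge to a unique self-consistent triple when the inverse temperature $\beta$ is small. Their analysis leaves open which models this triple favors.

This raises a question: *Is a posterior that rewards only TD consistency neutral between good and bad models?*

We show that it is not. At a self-consistent triple, the critic lies below the average scoring target by a KL term. Models with slightly lower targets therefore look more consistent. Favoring them lowers the critic, after which still lower models look more consistent. If the ensemble has no gaps, this continues until the worst model is reached.

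Our contributions are the following.

**Mechanism.** We identify the adversarial objective that self-consistent posteriors approximately minimize (Theorem 1). No restriction on $\beta$ is needed.

**Convergence.** For large $\beta$, we give explicit conditions under which every trajectory approaches the robust MDP value (Theorem 2). The contraction argument of [1] does not cover this regime.

**Statistical Guarantees.** PSPO attains the minimax rate without a penalty, a minimization over models, or a pessimistic initialization (Theorem 3). The guarantee is lost when the backups are matched (Theorem 4).

## 2 Related Work

**Offline RL.** With $S$ states, effective horizon $H$ and single-policy concentrability $C^*\ge2$, the minimax error is of order $\sqrt{H^3SC^*/N}$ up to logarithms [2, 3]. It is attained by Bernstein penalties [3] and, after a burn-in, by explicitly solving a robust MDP [4]. RAMBO [5] trains a model to minimize value plus negative log-likelihood. Theorem 1 recovers an objective of that form from PSPO. KL regularization has also been proposed as a substitute for pessimism [6], but Theorem 4 shows that it alone does not explain our guarantees.

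**Bayesian RL.** Posterior sampling has offline guarantees on average over the prior [7], and frequentist guarantees when the prior is tilted toward low values [8]. The beliefs in [9, 10] favor low-value models by design. Ni et al. [11] avoid explicit conservatism through adaptive policies and long rollouts, and Farquhar et al. [12] study consistency between models and values. To our knowledge, no frequentist guarantee of minimax order was known for a posterior-based offline method with a reward-independent prior and a score that is symmetric in the residual.

**Techniques.** Our ensemble adapts the disjoint-batch ensembles developed for online exploration by Cassel, Levy and Mansour [13] and Cassel and Rosenberg [14]. The use of Feige's inequality [15] for such ensembles follows [14]. The leave-one-out and total-variance arguments follow [16, 3]. Theorem 1(b) adapts the idea behind Fradelizi's bound on a log-concave density at its mean [17].

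## 3 Preliminaries and Notations

The MDP has $S$ states, $A$ actions, a known reward $r\in[0,1]$, an initial distribution $\rho$, and a discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. For a kernel $T$ and a pair $z=(s,a)$, let $T_z$ be the next-state distribution, and write $Tv=(T_zv)_z$. Returns and action values are $J(\pi,T)$ and $Q_T^\pi$. Vector inequalities are entrywise.

The reference policy $\mu$ has full support, and $\ell=\max\{1,\log(1/\min_{s,a}\mu(a|s))\}$. For $\alpha>0$ and a critic $Q\in\mathcal Q=[0,H]^{S\times A}$, define
$$
\pi_Q(a|s)\propto\mu(a|s)e^{Q(s,a)/\alpha},\qquad
V_Q(s)=\alpha\log\sum_a\mu(a|s)e^{Q(s,a)/\alpha},\qquad
W_Q(s)=\sum_a\pi_Q(a|s)Q(s,a).
$$
The soft value $V_Q$ and the ordinary value $W_Q$ satisfy, at each state,
$$
W_Q-V_Q=\alpha D_{\rm KL}(\pi_Q\Vert\mu),\qquad
\max_aQ-\alpha\ell\le V_Q\le W_Q\le\max_aQ.\tag{1}
$$

Let $w_z$ be the frequency of $z$ in a fixed evidence batch $E$, and put $\langle f,g\rangle_E=\sum_zw_zf_zg_z$. Given a prior $P_0$ on kernels, finite or continuous, PSPO uses the score and posterior
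$$
\mathcal F_Q(T)=\|Q-r-\gamma TW_Q\|_E^2,\qquad P_Q(dT)\propto e^{-\beta\mathcal F_Q(T)}P_0(dT).
$$
Write $\bar T_Q$ for the mean of $P_Q$. The *PSPO iteration* is
$$
Q_{t+1}=\mathcal GQ_t,\qquad \mathcal GQ=r+\gamma\bar T_QV_Q .
$$
This is Algorithm 1 of [1] in tabular form, with one exact backup and an exact Gibbs policy step per round.

A critic is *self-consistent* if $Q=\mathcal GQ$. Equivalently, $(P_Q,Q,\pi_Q)$ solves the three limit equations of [1, Theorem 3]. Since $\mathcal G$ maps $\mathcal Q$ continuously into itself, such a critic exists for every $\beta$.

## 4 Formulation

### 4.1 The Residual at a Self-Consistent Critic

Define the *surplus*
$$
\kappa_Q=\bar T_Q(W_Q-V_Q)\ge0 .
$$
By (1), $\kappa_Q(z)$ is the expected KL penalty at the next state. If $Q$ is self-consistent, then, dropping the subscript $Q$,
$$
\mathcal F(T)=\gamma^2\,\|\kappa+(T-\bar T)W\|_E^2.\tag{2}
$$
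The cross term $2\gamma^2\langle\kappa,(T-\bar T)W\rangle_E$ charges a model for predicting high values.

### 4.2 Adversarial Properties of the Posterior

**Theorem 1 (Implicit Adversarial Model Learning).** *Let $Q$ be self-consistent, with any $\alpha,\beta>0$.*

*(a) Every model $T$ with $P_0(\{T\})>0$ satisfies*
$$
2\langle\kappa,(\bar T-T)W\rangle_E\le\|(\bar T-T)W\|_E^2+\frac{\log(1/P_0(\{T\}))}{\beta\gamma^2}.
$$

*(b) Suppose $P_0$ has density proportional to $e^{-\Lambda}$ on a compact convex set $\mathcal T$ of kernels, where $\Lambda$ is convex and finite on the relative interior. Put*
$$
\Psi(T)=2\beta\gamma^2\langle\kappa,TW\rangle_E+\Lambda(T).
$$
*Then $\Psi(\bar T)\le\inf_{\mathcal T}\Psi+\dim\mathcal T$. If $P_0$ is a product of such priors over the rows, the same statement holds for each row separately.*

When $P_0$ is proportional to the likelihood of the data, $\Psi$ is a weighted value plus the negative log-likelihood. Thus the posterior mean approximately solves a RAMBO-type problem, whose adversarial weight is proportional to $\alpha\beta D_{\rm KL}(\pi_Q\Vert\mu)$ at the next state.

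**Remark 1 (Gaps in a Finite Ensemble).** The quadratic term in (a) is necessary. Let $Q^\circ$ be the soft-optimal critic of a member $T^\circ$ of a finite ensemble, and compute $W$ and $\kappa$ from $Q^\circ$ and $T^\circ$. Suppose every other member satisfies
$$
2\langle\kappa,(T^\circ-T)W\rangle_E<\|(T^\circ-T)W\|_E^2 .
$$
Then $T^\circ$ has the strictly smallest score throughout a small closed ball around $Q^\circ$ in $\mathcal Q$. As $\beta\to\infty$, $\mathcal G$ converges uniformly there to a $\gamma$-contraction fixing $Q^\circ$. By Brouwer's theorem, the ball contains a self-consistent critic for all large $\beta$. In particular, the better of two models that differ in one row $z$ can persist if their next-state values differ by more than $2\kappa(z)$.

## 5 Pessimism of PSPO

### 5.1 Convergence to the Worst-Case Value

Assume now that $w_{\min}=\min_zw_z>0$ and $P_0=\bigotimes_zP_{0,z}$, with $P_{0,z}$ supported in a compact set $\mathcal U_z$ of distributions. Put
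$$
\mathcal U=\prod_z\mathcal U_z,\qquad \sigma_z(v)=\min_{p\in\mathcal U_z}pv,\qquad\bar\sigma_z(v)=\max_{p\in\mathcal U_z}pv .
$$
The unregularized robust values [18] are the unique solution of
$$
\hat Q=r+\gamma\sigma(\hat V),\qquad\hat V=\max_a\hat Q,
$$
and they satisfy $\rho\hat V=\max_\pi\min_{T\in\mathcal U}J(\pi,T)$.

Call the prior *$(\eta,m)$-gap-free* if, for all $z$, all $v\in[0,H]^S$ and all $y\in[\sigma_z(v),\bar\sigma_z(v)]$,
$$
P_{0,z}(|pv-y|\le\eta)\ge e^{-m}.
$$
We use two examples, both with $\eta\le H$.

- **A convex set.** The uniform prior on a convex $\mathcal U_z$ works with $m=S\log(H/\eta)$. To see this, shrink $\mathcal U_z$ by the factor $\eta/H$ about a point with $pv=y$.
- **A finite chain.** The uniform prior on $n$ points connected by steps of $\ell_1$-length at most $4\eta/H$ works with $m=\log n$. Each step changes $pv$ by at most $2\eta$.

Set
$$
\xi=\sqrt{\eta^2+\frac{m}{\beta\gamma^2w_{\min}}}.
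$$

**Lemma 1 (Downward Drift).** *For an $(\eta,m)$-gap-free prior and every $Q\in\mathcal Q$,*
$$
r+\gamma\sigma(V_Q)\le\mathcal GQ\le\max\{Q,\ r+\gamma\sigma(W_Q)\}+\gamma(\xi-\kappa_Q).
$$

**Theorem 2 (Worst-Case Limit).** *Let the prior be $(\eta,m)$-gap-free.*

*(a) If $Q$ is self-consistent and $\min_z\kappa_Q(z)>\xi$, then $Q\le Q_T^{\pi_Q}$ for every $T\in\mathcal U$. Moreover,*
$$
\hat Q-\alpha\ell H\le Q\le\hat Q,\qquad
\min_{T\in\mathcal U}J(\pi_Q,T)\ge\max_\pi\min_{T\in\mathcal U}J(\pi,T)-\alpha\ell H .
$$

*(b) Every trajectory in $\mathcal Q$ satisfies $Q_t\ge\hat Q-\gamma^tH-\gamma\alpha\ell H$. Suppose that any $j$ consecutive iterates include one with $\min_z\kappa_{Q_t}(z)\ge\kappa_0$, where $\kappa_0>0$ and $\kappa_0\ge2j\xi$. Then*
$$
Q_t\le\hat Q+(j-1)\xi\qquad\text{for all }t\ge j\lceil2H/(\gamma\kappa_0)\rceil .
$$

Part (a) is exact at finite $\beta$: the critic is a lower bound on its own policy's value under every model in the ensemble. The proof uses the gap condition only at $v=W_Q$. As $\beta\to\infty$, it requires adjacent next-state values to be less than $2\kappa$ apart, which is the threshold in Remark 1.

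**Corollary 1 (Imitation or Worst Case).** *Suppose also that every $p\in\mathcal U_z$ has all entries at least $\tau/S$, for every $z$. Then each self-consistent critic either satisfies the conclusions of Theorem 2(a), or has*
$$
\max_sD_{\rm KL}(\pi_Q(\cdot|s)\Vert\mu(\cdot|s))\le\frac{S\xi}{\alpha\tau}.
$$

This follows from Theorem 2(a) and the bound
$$
\min_z\kappa_Q(z)\ge\frac{\alpha\tau}{S}\max_sD_{\rm KL}(\pi_Q(\cdot|s)\Vert\mu(\cdot|s)).\tag{3}
$$

### 5.2 Guarantees under Partial Coverage

The data are $N\ge3$ independent transitions, with $z_i\sim\nu$ and $s_i'\sim T^*_{z_i}$. Let $n_z$ count the samples at $z$. Write $J(\pi)=J(\pi,T^*)$, and let $d^\pi$ be the normalized discounted occupancy under $T^*$. We measure coverage by
$$
\chi(\pi)=\sum_{z:\,d^\pi(z)>0}\frac{d^\pi(z)}{\nu(z)}\in[1,\infty].
$$
A deterministic optimal policy with $d^{\pi^*}\le C^*\nu$ has $\chi(\pi^*)\le SC^*$. If $\nu=d^\mu$, then $\chi(\mu)\le SA$.

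From now on, $E$ contains each pair once. Fix $\delta\in(0,1)$ and put $L=\log(13SAHN^2/\delta)$. Theorem 1 already gives a guarantee for the textbook Bayesian belief.

**Corollary 2 (Dirichlet Beliefs).** *Let the rows of $P_0$ be independent Dirichlet distributions with parameters one plus the transition counts. Put $\theta=2\alpha\beta\gamma^2/(SA)$. With probability at least $1-\delta$, every self-consistent $Q$ with $c:=\min_sD_{\rm KL}(\pi_Q(\cdot|s)\Vert\mu(\cdot|s))>0$ satisfies, for all $\pi$,*
$$
J(\pi)-J(\pi_Q)\le16HL\left(\frac{S}{c\theta}+\frac{\ell\theta H^2\chi(\pi)}{N}\right)+2\alpha\ell H .
$$

For $c$ bounded below, the choice $\alpha\asymp N^{-1/2}$, $\beta\asymp N$ gives error $\tilde O(N^{-1/2})$. We next remove the condition on $c$ and obtain the optimal dependence on $S$ and $H$.

**Ensemble.** Put $K=\lceil13L\rceil$ and $\tau=1/(HN)$. At each $z$, take $K$ disjoint batches of $b_z=\lfloor n_z/K\rfloor$ samples, in order of appearance. Let $c_{z,i}$ be the vector of next-state counts in batch $i$. For each $i$ and each state $x$, form
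$$
p_{z,i,x}=(1-\tau)\frac{c_{z,i}+e_x}{b_z+1}+\frac{\tau}{S}\mathbf 1,
$$
where $e_x$ is the point mass at $x$. Let $\mathcal U_z$ be the convex hull of these $KS$ vectors. This construction does not use the rewards.

**Parameters.** Set
$$
\alpha=\frac1{\ell HN},\quad\kappa_0=\frac1{\ell S(HN)^4},\quad j=1+\lceil H\log N\rceil,\quad\eta=\frac{\kappa_0}{4j},\quad t_0=j\left\lceil\frac{4H}{\kappa_0}\right\rceil .
$$
There are two choices for $P_{0,z}$. The first is uniform on $\mathcal U_z$. For the second, join the $KS$ vectors by a polygonal path, cut each segment into $\lceil H/(2\eta)\rceil$ equal pieces, and take the uniform prior on their endpoints. Both choices are $(\eta,m)$-gap-free, with $m$ as in Section 5.1. Take any $\beta\ge4SAm/\eta^2$.

The second choice gives a uniform prior on finitely many kernels, as in [1]. Because the posterior factorizes, each iteration then takes polynomially many arithmetic operations.

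**Theorem 3 (Minimax Rate without a Penalty).** *There is a universal constant $C$ such that, with*
$$
\varepsilon(\pi)=CL\sqrt{\frac{H^3\chi(\pi)}{N}},
$$
*the following statements hold together with probability at least $1-\delta$.*

*(a) Every self-consistent critic satisfies $J(\pi)-J(\pi_Q)\le\varepsilon(\pi)+\varepsilon(\mu)$ for all $\pi$.*

*(b) Suppose some policy $\pi'$ has $J(\pi')-J(\mu)>\varepsilon(\pi')+\varepsilon(\mu)$. Then, for every $Q_0\in\mathcal Q$, every $t\ge t_0$ and every $\pi$,*
$$
\|Q_t-\hat Q\|_\infty\le2/N,\qquad J(\pi)-J(\pi_{Q_t})\le\varepsilon(\pi).
$$

When $\nu=d^\mu$, part (a) gives error $\tilde O(\sqrt{H^3S(C^*+A)/N})$ at every fixed point. Part (b) gives $\tilde O(\sqrt{H^3SC^*/N})$, the minimax rate.

**Remark 2 (Removing the Condition on $\mu$).** Append one state that is unreachable under $T^*$, and let all its actions have the same known uniform transition row. Give one action reward $1$ and $\mu$-mass $1/2$, and give the others reward $0$. Then the conclusion of (b) holds for $t\ge t_0+1$ without its hypothesis. With this addition, PSPO attains the minimax rate under single-policy coverage alone.

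### 5.3 Ablation: Matching the Two Backups

The *matched variant* replaces $W_Q$ by $V_Q$ in the score and changes nothing else.

**Theorem 4 (Failure of the Matched Variant).** *Fix $\gamma$ and $\delta$, and use the uniform priors on the sets $\mathcal U_z$ of Section 5.2. For all large $N$, there is an instance with two states, three actions, $\nu=d^\mu$ and $\chi(\pi^*),\chi(\mu)\le3$ with the following property. With probability at least $1-2/N$, for every $\alpha>0$ and $\beta\ge0$, every self-consistent critic of the matched variant satisfies*
$$
J(\pi^*)-J(\pi_Q)\ge\frac{H}{200\log N}.
$$

**How the Results Fit Together.** On this instance and with the same prior, Theorem 3(a) gives PSPO error $\tilde O(N^{-1/2})$. The prior, the KL regularizer and consistency weighting are all present in the matched variant. The separation therefore comes from the surplus.

## 6 Conclusion

A symmetric consistency score can produce a strongly pessimistic posterior. In PSPO, the difference between the ordinary and soft values acts as an adversarial weight, and the product $\alpha\beta$ sets its strength. In the tabular setting, this effect is enough to recover robust planning and the minimax offline rate.

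## Appendix A: Proofs

For bounded $f$ and $P\propto e^{-f}P_0$, nonnegativity of $D_{\rm KL}(P\Vert P_0)$ gives
$$
\mathbb E_Pf\le-\log\mathbb E_{P_0}e^{-f}.\tag{A1}
$$

### A.1 The Adversarial Objective

**Proof of Theorem 1.** (a) Convexity of $\mathcal F$ and (A1) give
$$
\mathcal F(\bar T)\le\mathbb E_{P_Q}\mathcal F\le\mathcal F(T)+\beta^{-1}\log(1/P_0(\{T\})).
$$
Substitute (2), note that $\mathcal F(\bar T)=\gamma^2\|\kappa\|_E^2$, and expand the square.

(b) Put $\Phi=\Lambda+\beta\mathcal F$ and $n=\dim\mathcal T$. Expectations are under $P_Q$. The function $\Lambda$ is integrable, because it is bounded below and $\Lambda e^{-\Lambda}$ is bounded above.

Fix $T'\in\mathcal T$ with $\Lambda(T')<\infty$. For $t\in(0,1)$, the map $T\mapsto T_t=(1-t)T+tT'$ sends $\mathcal T$ into itself with Jacobian $(1-t)^n$. Hence
$$
\mathbb E\,e^{\Phi(T)-\Phi(T_t)}\le(1-t)^{-n}.
$$
Convexity of $\Lambda$ and (2) give, uniformly in $T$,
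$$
\Phi(T)-\Phi(T_t)\ge t\Big[\Lambda(T)-\Lambda(T')+2\beta\gamma^2\langle\kappa+(T-\bar T)W,(T-T')W\rangle_E\Big]-O(t^2).
$$
Apply Jensen's inequality, divide by $t$, and let $t\downarrow0$. Since $\mathbb ET=\bar T$, we obtain
$$
\mathbb E\Lambda-\Lambda(T')+2\beta\gamma^2\Big[\langle\kappa,(\bar T-T')W\rangle_E+\mathbb E\|(T-\bar T)W\|_E^2\Big]\le n .
$$
Drop the nonnegative last term and use $\Lambda(\bar T)\le\mathbb E\Lambda$. For a product prior, the posterior factorizes, and the same argument applies to each factor. ∎

### A.2 The Worst-Case Limit

**Proof of Lemma 1.** The lower bound holds because $\bar T_{Q,z}$ is an average of points of $\mathcal U_z$.

For the upper bound, fix $z$ and put $\lambda=\beta\gamma^2w_z$ and $W=W_Q$. Let $f(q)$ be the mean of $pW$ under the law proportional to $e^{-\lambda(pW-q)^2}P_{0,z}(dp)$. Since the posterior factorizes,
$$
(\mathcal GQ)(z)=r(z)+\gamma\big(f(q_z)-\kappa_Q(z)\big),\qquad q_z=\frac{Q(z)-r(z)}{\gamma}.
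$$
The function $f$ is nondecreasing, because $f'=2\lambda\operatorname{Var}(pW)$. There are three cases.

- If $q\in[\sigma_z(W),\bar\sigma_z(W)]$, then (A1) and the gap condition give $\lambda\mathbb E(pW-q)^2\le\lambda\eta^2+m$. Thus $f(q)\le q+\xi$.
- If $q<\sigma_z(W)$, then $f(q)\le f(\sigma_z(W))\le\sigma_z(W)+\xi$.
- If $q>\bar\sigma_z(W)$, then $f(q)\le\bar\sigma_z(W)<q$.

In all cases $f(q)\le\max\{q,\sigma_z(W)\}+\xi$. Take $q=q_z$. ∎

**Proof of Theorem 2.** (b) Put $g_t=\max_z(\hat Q-Q_t)(z)$. Lemma 1 and (1) give $g_{t+1}\le\gamma(g_t+\alpha\ell)$. Since $g_0\le H$, the lower bound follows.

Put $e_t=\max_z(Q_t-\hat Q)_+(z)$ and $x_t=\gamma(\xi-\min_z\kappa_{Q_t}(z))$. As $W_{Q_t}\le\hat V+e_t$, Lemma 1 gives $e_{t+1}\le(e_t+x_t)_+$. Unrolling,
$$
e_t\le\max\Big\{H+\sum_{i=0}^{t-1}x_i,\ \max_{1\le u\le t}\sum_{i=u}^{t-1}x_i\Big\}.
$$
Each $x_i$ is at most $\xi$, and any $j$ consecutive terms sum to at most $\gamma(j\xi-\kappa_0)\le-\gamma\kappa_0/2$. So any $n$ consecutive terms sum to at most $(j-1)\xi-\lfloor n/j\rfloor\gamma\kappa_0/2$. This proves the upper bound.

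(a) Lemma 1 gives $Q<\max\{Q,r+\gamma\sigma(W_Q)\}$ in every entry, so $Q<r+\gamma\sigma(W_Q)$. Consequently,
$$
Q\le r+\gamma TW_Q\quad(T\in\mathcal U),\qquad Q\le r+\gamma\sigma(\max_aQ).
$$
Iterating the monotone evaluation operator of $(\pi_Q,T)$ gives $Q\le Q_T^{\pi_Q}$. Iterating the robust Bellman operator gives $Q\le\hat Q$.

The lower bound in (b), applied to the constant trajectory, gives $Q\ge\hat Q-\gamma\alpha\ell H$. Using (1) and $1+\gamma H=H$, we conclude that
$$
J(\pi_Q,T)\ge\rho W_Q\ge\rho\hat V-\alpha\ell H .\qquad∎
$$

### A.3 Dirichlet Beliefs

We record two facts used here and in A.4. For a policy $\pi$ and a vector $v$, define
$$
\Delta_v^\pi(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma T^*_{s,a}v\big]-v(s).
$$
Telescoping gives
$$
J(\pi)-\rho v=H\,\mathbb E_{d^\pi}\Delta_v^\pi.\tag{A2}
$$
Also, by the Chernoff bound, with probability at least $1-SAe^{-L}$,
$$
n_z\ge N\nu(z)/2\quad\text{whenever }N\nu(z)\ge8L.\tag{A3}
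$$

**Proof of Corollary 2.** Let $\hat p_z$ be the empirical row. The prior has $\Lambda_z(p)=n_zD_{\rm KL}(\hat p_z\Vert p)$, with $\Lambda_z=0$ if $n_z=0$. The method of types gives $\Pr(\Lambda_z(T_z^*)\ge y)\le(N+1)^Se^{-y}$. So, with probability at least $1-\delta$, (A3) holds and $\Lambda_z(T_z^*)+S\le\Gamma:=3SL$ for all $z$.

Put $\theta_z=\theta\kappa(z)/\alpha\in[c\theta,\ell\theta]$ and $x_z=(T_z^*-\bar T_z)W$. The row form of Theorem 1(b) gives
$$
0\le\Lambda_z(\bar T_z)\le\Gamma+\theta_zx_z,
$$
so $x_z\ge-\Gamma/(c\theta)$.

Let $n_z'=\max\{n_z,1\}$ and suppose $x_z>0$. Pinsker's inequality, applied to $(\hat p_z,T_z^*)$ and $(\hat p_z,\bar T_z)$, gives $x_z^2\le H^2(2\Gamma+\theta_zx_z)/n_z'$. This also holds when $n_z=0$, since $x_z\le H$. Therefore
$$
x_z\le\frac{\theta_zH^2}{n_z'}+H\sqrt{\frac{2\Gamma}{n_z'}}\le\frac{2\ell\theta H^2}{n_z'}+\frac{\Gamma}{2c\theta}.
$$

We have $Q=r+\gamma T^*W-\gamma x-\gamma\kappa$ and $0\le\kappa\le\alpha\ell$. Together with (1), this gives
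$$
\Delta_W^{\pi_Q}\ge-\frac{\Gamma}{c\theta},\qquad\Delta_W^\pi(s)\le\sum_a\pi(a|s)(x_{s,a})_++2\alpha\ell .
$$
Apply (A2) to both policies. By (A3), $1/n_z'\le8L/(N\nu(z))$, and the stated bound follows. ∎

### A.4 The Minimax Rate

Let $\tilde Q$ and $\tilde V$ be the best-case values of $\mu$, defined by
$$
\tilde Q=r+\gamma\bar\sigma(\tilde V),\qquad\tilde V(s)=\sum_a\mu(a|s)\tilde Q(s,a).
$$
Write $\operatorname{Var}_z$ for variance under $T_z^*$, and put $\zeta_z=L/(b_z+1)$.

We use Feige's inequality [15]: if $X_1,\dots,X_b$ are independent and nonnegative, each with mean $1$, then $\Pr(\sum_iX_i<b+1)\ge1/13$.

**Lemma 2 (Ensemble Concentration).** *There is a universal $C_0$ such that, with probability at least $1-\delta$, the following hold for every $z$ and both $v\in\{\hat V,\tilde V\}$:*

1. *$\sigma_z(v)\le T_z^*v+3/N$;*
2. *$|pv-T_z^*v|\le B_z(v):=C_0\big(\sqrt{\zeta_z\operatorname{Var}_z(v)}+H\zeta_z\big)$ for all $p\in\mathcal U_z$;*
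3. *$\zeta_z\le28L^2/(N\nu(z))$.*

**Proof.** Item 3 follows from (A3), $b_z+1\ge\max\{1,n_z/K\}$ and $K\le14L$.

Condition on $z_1,\dots,z_N$. First fix $z$ and a vector $v\in[0,H]^S$ that is independent of the next states observed at $z$. Mixing with the uniform distribution changes each $p_{z,i,x}v$ by at most $\tau H=1/N$.

Take $x$ minimizing $v$. Before mixing, the value for batch $i$ is
$$
v(x)+\frac1{b_z+1}\sum_{s'\text{ in batch }i}\big(v(s')-v(x)\big).
$$
If $b_z=0$ or $T_z^*v=v(x)$, this is almost surely at most $T_z^*v$. Otherwise, divide the summands by their mean. Feige's inequality shows that the value is at most $T_z^*v$ with probability at least $1/13$. The batches are independent, so $\sigma_z(v)\le T_z^*v+1/N$ except with probability $(12/13)^K\le e^{-L}$.

If $b_z\ge1$, then $K\le N$. Bernstein's inequality and a union bound over batches show that, except with probability $2Ne^{-L}$, all $i$ and $x$ satisfy
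$$
|p_{z,i,x}v-T_z^*v|\le\frac{\sqrt{2b_zL\operatorname{Var}_z(v)}+HL+H}{b_z+1}+\frac1N .
$$
This is trivial for $b_z=0$, and it extends to the convex hull.

It remains to handle the dependence of $\hat V$ and $\tilde V$ on the data. In either Bellman system, replace the equation for entry $z$ by $Q(z)=u$, where $u\in[0,H]$. The modified system is still a contraction, and its solution $Q^u$ is independent of the next states observed at $z$. It is $1$-Lipschitz in $u$, because
$$
\|Q^u-Q^{u'}\|_\infty\le\max\{|u-u'|,\ \gamma\|Q^u-Q^{u'}\|_\infty\}.
$$
It equals the original solution when $u$ is that solution's entry at $z$.

Apply the fixed-vector bounds to the state values of $Q^u$, for each of the at most $2HN$ multiples $u$ of $1/N$ in $[0,H]$. One of these vectors is within $1/N$ of the desired $v$. The maps $\sigma_z(v)$, $pv$, $T_z^*v$ and $\sqrt{\operatorname{Var}_z(v)}$ are $1$-Lipschitz in the sup norm. This gives item 1. It also gives item 2, since $b_z+1\le2N$ makes all additional errors $O(H\zeta_z)$.

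The total failure probability is at most $SA\,[1+4HN(1+2N)]\,e^{-L}\le\delta$. ∎

**Lemma 3 (Value Comparison).** *On the event of Lemma 2, there is a universal $C_1$ such that $\varepsilon_1(\pi)=C_1L\sqrt{H^3\chi(\pi)/N}$ satisfies*
$$
J(\pi)-\rho\hat V\le\varepsilon_1(\pi)\quad\text{for all }\pi,\qquad\rho\tilde V-J(\mu)\le\varepsilon_1(\mu).
$$

**Proof.** Let $(\pi,v)$ be either $(\pi,\hat V)$ or $(\mu,\tilde V)$. Expectations are under $d^\pi$. Put
$$
B(s)=\sum_a\pi(a|s)B_{s,a}(v),\qquad\bar B=\mathbb EB,\qquad\zeta=\mathbb E\zeta_z\le28L^2\chi(\pi)/N .
$$
By item 2, $\Delta_v^\pi\le B$ in the first case and $\Delta_v^\pi\ge-B$ in the second. By (A2), the difference to be bounded is at most $H\min\{1,\bar B\}$.

Consider the second case, and put $y(s)=\gamma\sum_a\pi(a|s)T^*_{s,a}v$. The flow equation for $d^\pi$ gives $\gamma\mathbb E[T_z^*(v^2)]\le\mathbb E[v^2]$. With Jensen's inequality,
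$$
\gamma^2\mathbb E\operatorname{Var}_z(v)\le\mathbb E[v^2-y^2]\le2H\,\mathbb E(v-y)_+\le2H(1+\bar B).
$$
Replacing $(r,v)$ by $(1-r,H-v)$ changes the sign of $\Delta_v^\pi$ and preserves the variances. So the same bound on $\mathbb E\operatorname{Var}_z(v)$ holds in the first case.

By Cauchy–Schwarz and $\gamma\ge1/2$,
$$
\bar B\le C_0\sqrt{8H\zeta(1+\bar B)}+C_0H\zeta\le C_0\sqrt{8H\zeta}+\bar B/2+(4C_0^2+C_0)H\zeta .
$$
Hence $\min\{1,\bar B\}=O(\sqrt{H\zeta})$, which proves the lemma. ∎

**Proof of Theorem 3.** Work on the event of Lemma 2 and take $C=C_1+8$, so that $\varepsilon(\pi)\ge\varepsilon_1(\pi)+8H/N$. The parameters give $\xi\le\sqrt2\,\eta\le\kappa_0/(2j)$.

Call $Q$ *flat* if $D_{\rm KL}(\pi_Q(\cdot|s)\Vert\mu(\cdot|s))\le(HN)^{-2}$ at every state. By (3), a critic that is not flat has $\min_z\kappa_Q(z)\ge\kappa_0$. For a flat critic, Pinsker's inequality bounds the total variation distance between $\pi_Q$ and $\mu$ by $1/(HN)$ at every state. Therefore
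$$
V_Q\le W_Q\le\sum_a\mu(a|\cdot)Q(\cdot,a)+\frac1N,\qquad J(\pi_Q)\ge J(\mu)-\frac HN,\tag{A4}
$$
where the last inequality uses (A2) with $v$ the true value of $\mu$. Every trajectory falls into one of two cases.

*Case 1: there is no run of $j$ consecutive flat iterates.* Theorem 2(b) applies. For $t\ge t_0$ we have $\gamma^tH\le He^{-4/\kappa_0}\le1/N$. Also $\alpha\ell H=1/N$ and $j\xi\le1/N$. Hence $\|Q_t-\hat Q\|_\infty\le2/N$.

By (1), $\sum_a\pi_{Q_t}(a|\cdot)\hat Q(\cdot,a)\ge\hat V-5/N$. Item 1 of Lemma 2 gives $\hat Q\le r+\gamma T^*\hat V+3/N$. Thus $\Delta_{\hat V}^{\pi_{Q_t}}\ge-8/N$. By (A2) and Lemma 3, every $\pi$ satisfies
$$
J(\pi_{Q_t})\ge\rho\hat V-8H/N\ge J(\pi)-\varepsilon(\pi).
$$

*Case 2: there is such a run.* Put $h_t=\max_z(Q_t-\tilde Q)(z)$. Whenever $Q_t$ is flat, (A4) gives $h_{t+1}\le\gamma(h_t+1/N)$. Since $\gamma^{j-1}\le1/N$, the last critic $Q$ of the run satisfies $W_Q\le\tilde V+2H/N$.

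This critic has index at least $j-1$. The lower bound of Theorem 2(b) and (1) therefore give $W_Q\ge\hat V-2H/N$. So $\hat V\le\tilde V+4H/N$, and Lemma 3 yields
$$
J(\pi)-J(\mu)\le\varepsilon_1(\pi)+\varepsilon_1(\mu)+4H/N\qquad\text{for all }\pi.\tag{A5}
$$

The hypothesis of (b) contradicts (A5), so every trajectory is then in Case 1. This proves (b).

For (a), take the constant trajectory at $Q$. If $Q$ is not flat, Case 1 applies. If it is flat, combine (A4) and (A5). ∎

**Proof of Remark 2.** Let $S$ include the new state. Its sets $\mathcal U_z$ are singletons containing the true uniform row. The gap condition, (3) and Lemma 2 hold trivially for these rows.

For $t\ge1$, the rewarded action at the new state has critic value exactly $1$ above the others. Since $\alpha\le1$, its probability is at least $e/(1+e)>0.7$. The total variation distance from $\mu$ thus exceeds $0.2>1/(HN)$. No such iterate is flat, so Case 1 applies to the trajectory starting at $Q_1$. ∎

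### A.5 The Matched Variant

**Proof of Theorem 4.** The states are $0$ and $1$. Both are absorbing under $T^*$, and the process starts at $0$. At state $1$, all rewards are $1$ and $\mu$ is uniform. At state $0$, set
$$
\mu(a_1|0)=N^{-2},\qquad\mu(a_0|0)=\mu(a_2|0)=\tfrac12(1-N^{-2}).
$$
Then $\ell=2\log N$. Action $a_0$ has reward $u=1/(20\ell)$, and the other two actions have reward $0$. Thus $J(\pi)=uH\pi(a_0|0)$, and both coverage coefficients are at most $3$.

For large $N$, with probability at least $1-2/N$, action $a_1$ is never sampled and each of $a_0,a_2$ is sampled at least $N/3$ times. On this event, every model moves from $(0,a_0)$ or $(0,a_2)$ to state $1$ with probability at most $3K/N+\tau$. For large $N$ this is at most $u/H\le1/4$.

Let $Q$ be self-consistent for the matched variant. Put $V=V_Q$, $D=V(1)-V(0)$ and $\bar V=(V(0)+V(1))/2$.

*Unsampled rows.* Under the prior, $pV$ is uniform on an interval centered at $\bar V$. Self-consistency says that $q=(Q(z)-r(z))/\gamma$ is the mean of this law after reweighting by $e^{-\lambda(pV-q)^2}$, where $\lambda=\beta\gamma^2w_z$. In particular, $q$ lies in the interval.

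Suppose $q<\bar V$. The largest subinterval symmetric about $q$ contributes zero to the mean of $pV-q$, and the remainder contributes a positive amount. This is a contradiction, and the case $q>\bar V$ is symmetric. Hence $q=\bar V$, which gives
$$
Q(0,a_1)=\gamma\bar V,\qquad V(1)=1+\gamma\bar V .
$$

*The advantage of the unsampled action.* Put $G=Q(0,a_1)-\max\{Q(0,a_0),Q(0,a_2)\}$. For some $x\in[0,1/4]$ and $r'\in[0,1/20]$,
$$
G=\gamma(\tfrac12-x)D-r'.
$$
Since $V(0)\le\max_aQ(0,a)$, we also have $D\ge1+\min\{G,0\}$.

If $G<0$, these relations give $D\ge19/20$, and then $G\ge19/160-1/20>0$, a contradiction. So $G\ge0$. It follows that $D\ge1$ and $G\ge1/8-1/20=3/40$.

*The policy.* If $\alpha\le3/(40\ell)$, then
$$
\frac{\pi_Q(a_1|0)}{\pi_Q(a_0|0)}\ge e^{-\ell+G/\alpha}\ge1 .
$$
If $\alpha>3/(40\ell)$, then $Q(0,a_0)-Q(0,a_2)\le2u$ gives
$$
\frac{\pi_Q(a_2|0)}{\pi_Q(a_0|0)}\ge e^{-2u/\alpha}\ge e^{-4/3}>\frac14 .
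$$
In both cases $\pi_Q(a_0|0)\le4/5$. The loss is therefore at least $uH/5=H/(200\log N)$. ∎

## Appendix B: Limitations

The results are tabular and assume known rewards. Theorem 1 allows dependence between rows, whereas Theorems 2 and 3 need a product prior and evidence at every pair. The inverse temperature, row ensemble size and iteration count in Theorem 3 are large polynomials that we have not optimized. Its rate matches that of explicit pessimism only up to logarithms.

The fixed-point results apply to every limit of the two-stage procedure in [1]. The trajectory results concern one backup per reconstruction, with an exact Gibbs policy. For a different scoring policy $\pi$, the difference in (1) becomes $\alpha[D_{\rm KL}(\pi\Vert\mu)-D_{\rm KL}(\pi\Vert\pi_Q)]$, which can be negative. A lagging actor or a small ensemble with wide gaps can therefore interrupt the drift, and we make no claim about the neural experiments of [1].
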